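# Many Small Perfect Clusters: Inverting Random Lifts of Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is *perfect* when the vectors that are constant on its clusters are spanned by eigenvectors. We show that this property alone, with no small cut and no eigengap, can determine a very large number $K$ of clusters. The data are a noiseless random $m$-fold lift, on $n=Km$ points, of an unknown simple $d$-regular graph with a two-sided spectral gap. Here $d\ge3$ is fixed and $m\to\infty$. A polynomial time algorithm finds $K$ and all the clusters with high probability whenever $K=o(n^{(d-2)/(d-1)})$, and this range is sharp for the class of all such base graphs. For almost all base graphs, and for those of girth at least $15\log\log K$, no bound on $K$ is needed: clusters of a large constant size are recovered with probability 0.99. Under the same assumptions we prove that the perfect clustering is unique, and that every eigenvector is either constant on all clusters or has only small level sets within almost all of them.

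## 1 Introduction

Meilă and Xu [20] explained spectral clustering through *perfect* similarity matrices, whose eigenvectors are piecewise constant. When these eigenvectors are the leading ones, the clusters are both coherent and optimal for the multiway normalized cut. Their experiments suggested that coherence is the better guide to the number of clusters $K$, and that it works where the eigengap fails.

We ask how much coherence can do alone. A random lift of a graph is a natural test, because it is perfect and offers no other evident clue. All points have the same volume, and the clusters have the largest possible normalized cut. The informative eigenvalues can all lie inside the bulk of the spectrum. The work we know on recovery in such models keeps $K$ fixed. Here $K$ grows, possibly linearly in $n$, and the base graph is an unknown expander.

Our results hold with high probability under assumptions (A1) and (A2) of section 2. First, we prove that an eigenvector cannot be partly coherent: it is exactly piecewise constant, or it splits almost every cluster into small pieces. Second, we prove that every perfect clustering, other than the one into single points, is obtained by merging planted clusters. Third, we give a polynomial time algorithm that finds the clusters without being told $K$, and we show that its range of $K$ over general expanders cannot be improved. Proofs are in the Appendix.

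## 2 Perfect similarities – notation and previous results

Let $S$ be the adjacency matrix of a $d$-regular graph $G$ on a set $V$ of $n$ points. It has the same eigenvectors as the transition matrix $P=S/d$. A space $U$ of vectors, over any field, is *invariant* if $SU\subseteq U$.

**Equitable partitions** A partition of $V$ is *equitable* if, for any two blocks $Q,Q'$, all points of $Q$ have equally many neighbors in $Q'$. Equivalently, the real vectors that are constant on its blocks form an invariant space. This is the lumpability condition of [19, 20], without their requirement that the aggregated matrix be non-singular. The partition into single points is always equitable, and we call it *discrete*. The coarsest equitable refinement of a given partition can be computed in polynomial time by color refinement [18].

**Random lifts** Let $\Gamma$ be a simple $d$-regular *base graph* on $\{1,\dots,K\}$, with adjacency written $a\sim b$. Let $\Delta=\{C_1,\dots,C_K\}$ be a partition of $V$ into *clusters* of size $m$. The random lift $G$ [2] has an independent uniform perfect matching between $C_a$ and $C_b$ for each edge $ab$ of $\Gamma$. For $i\in C_a$ and $b\sim a$, we call $(i,b)$ a *port* and write $\nu_b(i)$ for the neighbor of $i$ in $C_b$.

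The partition $\Delta$ is equitable. We write $\mathcal P$ for the $K$-dimensional space of vectors that are *piecewise constant* w.r.t. $\Delta$. The eigenvalues of $S$ on $\mathcal P$ are those of $\Gamma$. An algorithm sees only $G$, with its points in random order.

**Assumptions** A *fort* in a graph is a nonempty vertex set $T$ such that no vertex outside $T$ has exactly one neighbor in $T$. We fix $d\ge3$ and $\gamma>0$ and consider any sequence of pairs $(\Gamma,m)$ with $m\to\infty$ that satisfies:

- **(A1)** All eigenvalues of $\Gamma$ except one have absolute value at most $(1-\gamma)d$.
- **(A2)** Either **(a)** $K=o(m^{d-2})$, or **(b)** every fort of $\Gamma$ has at least $(\log K)^2$ vertices.

"W.h.p." means with probability tending to 1 along the sequence. Logarithms are natural, and constants in $O(\cdot)$ depend only on $d,\gamma$ unless indicated.

Condition (a) is the same as $K=o(n^{(d-2)/(d-1)})$. Condition (b) imposes no relation between $K$ and $m$. To see when it holds, suppose that $e_1$ edges lie inside a fort $T$ and $e_2$ edges leave it. These edges form a subgraph with $e=e_1+e_2$ edges and $v\le |T|+e_2/2$ vertices. Since $d|T|=2e_1+e_2$,

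$$e-v\ge (d/2-1)|T|,\qquad e\ge 6v/5. \tag{1}$$

By the irregular Moore bound [1], a graph of average degree at least 2.4 and girth $g$ has at least $1.4^{g/2-1}$ vertices. So (b) holds for large $K$ if $\Gamma$ has girth at least $15\log\log K$. Almost all $d$-regular graphs satisfy (A1) for a suitable $\gamma$ [12]. They also satisfy (b), by (1) and the usual first moment bound on small dense subgraphs.

**Previous results** For a fixed simple $d$-regular $\Gamma$ with $d\ge3$, recognizing its lifts is NP-complete (see [11]). For a random equitable graph with two blocks, Brito et al. [8] proved uniqueness of the partition at large degrees, and efficient recovery when the informative eigenvalue is outside the bulk. Barucca [6] proposed finding an informative eigenvector inside the bulk by its shape, and conjectured that efficient recovery is always possible in that model. Bandeira et al. [5] and Kunisky and Yu [16] gave evidence that, after adding noise, even detection is hard for a fixed Ramanujan base. The latter paper observes that exact eigenvalues give away a noiseless lift. With a fixed number of vertex types, eigenvectors are known to be delocalized away from singular energies [15], and to be locally Gaussian with possibly vanishing variance [4, 10].

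We borrow three ideas. The first is the star–edge entropy inequality of Bowen [7] and Backhausz and Szegedy [3]. The second is counting null vectors modulo a prime, as in the work of Huang [14] and Mészáros [21] on random regular graphs. The third is to bound a nullity by resampling, once null vectors are known to be spread out [9, 23].

The count modulo $p$ does not apply directly when $K$ is large. An eigenvalue of $\Gamma$ can have algebraic degree close to $K$, so its reduction may lie in a field with far more elements than a cluster has points. Section 3 avoids this by working with invariant spaces over $\mathbb F_p$ and never naming an eigenvalue.

### 2.1 Some useful lemmas

A *labeling* $\alpha$ is any function on $V$. Two points are in the same *cell* of $\alpha$ if they have the same cluster and the same label. The cells of a vector space $U$ are those of the labeling $i\mapsto(u_i)_{u\in U}$. Let $t_a(\alpha)$ be $m$ minus the size of the largest cell in $C_a$.

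Pick $i$ uniformly in $C_a$, and set $x=\alpha(i)$ and $y_b=\alpha(\nu_b(i))$ for $b\sim a$. Then $y_b$ is the label of a uniform point of $C_b$. Write $H_a$ and $I_a$ for entropy and mutual information in this experiment, and define

$$\mathcal H(\alpha)=m\sum_a H_a(x),\qquad 
\Phi(\alpha)=m\sum_a\Big[H_a\big(x,(y_b)_{b\sim a}\big)-\frac12\sum_{b\sim a}H_a(x,y_b)\Big].$$

The *components* of a set $X\subseteq\{1,\dots,K\}$ are formed by joining vertices of $X$ at distance at most 2 in $\Gamma$. Let $\kappa(X)$ be their number, and put $\ell=\log(K\log m)$.

**Lemma 1 (Entropy inequality with a local error)** *For every $q$ there is a constant $A_q$ such that w.h.p. the following holds. For every labeling $\alpha$ with at most $q$ labels, and every nonempty $X\supseteq\{a:t_a(\alpha)>0\}$,*

$$\Phi(\alpha)\ge -A_q\Big[\kappa(X)\,\ell+\sum_{a\in X}\log\big(2+t_a(\alpha)\big)\Big].$$

For $f:V\to\mathbb R$, let $\bar f$ be its mean. Let $\operatorname{osc}_i f$ be the maximum minus the minimum of $f$ over the neighbors of $i$.

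**Lemma 2 (Expansion)** *There is a constant $A=A(d,\gamma)$ such that w.h.p., for all $f:V\to\mathbb R$,*

$$\sum_i|f(i)-\bar f|\le A\sum_i\operatorname{osc}_i f. \tag{2}$$

A *decoder* is a map, chosen independently of $G$, that receives a set of edges and an advice string and assigns to each port $(i,b)$ a list of points of $C_b$. It *$\delta$-predicts* $G$ if, for some advice and some set $E_1$ of at least $n/10$ edges of $G$, the following happens on input $E(G)\setminus E_1$. Each edge of $E_1$ has a port whose list has size at most $\delta m$ and contains the other endpoint.

**Lemma 3 (Random lifts cannot be predicted)** *For every constant $B$ there is $\delta>0$ such that any decoder with at most $e^{Bn}$ advice strings $\delta$-predicts $G$ with probability at most $e^{-n}$.*

## 3 Eigenvectors are piecewise constant or diffuse

A labeling, vector or vector space is *$\delta$-diffuse* if at most $\delta n$ points lie in cells of size greater than $\delta m$. For small $\delta$ this is the opposite of being piecewise constant.

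The first lemma says that a labeling whose entropy barely grows under $S$ is diffuse. It is essential that its $\epsilon$ does not depend on $k$.

**Lemma 4 (Slow entropy growth)** *Let $0<\delta<1/2$ and let $p>2/\delta$ be prime. There is $\epsilon=\epsilon(d,\gamma,\delta,p)>0$ with the following property. If $G$ satisfies (2), $k\ge1$, and $\alpha:V\to\mathbb F_p^k$ satisfies*

$$\mathcal H(\alpha)>0,\qquad \mathcal H(\alpha,S\alpha)\le(1+\epsilon)\mathcal H(\alpha),\qquad \Phi(\alpha)\ge-\epsilon\mathcal H(\alpha),$$

*then $\alpha$ is $\delta$-diffuse.*

The next lemma pays for the term $\kappa(X)\ell$ in lemma 1. It is the only place where (A2) is used. Put $g(t)=t\log(em/t)$.

**Lemma 5** *For every fixed $L$, w.h.p. the following holds for all invariant spaces $U$ over all fields. Each component $X_0$ of $\{a:t_a(U)>0\}$ has $\sum_{a\in X_0}g(t_a(U))\ge L\ell$.*

**Theorem 6 (Dichotomy)** *Assume (A1) and (A2), and fix $\delta>0$. W.h.p., every invariant space $U\subseteq\mathbb R^V$ is contained in $\mathcal P$ or is $\delta$-diffuse. In particular, every eigenvector of $S$ is piecewise constant or $\delta$-diffuse.*

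The theorem covers all eigenvalues at once, and all vectors in each eigenspace.

## 4 The perfect clustering is unique

A *coarsening* of $\Delta$ is a partition whose blocks are unions of clusters; this includes $\Delta$ itself. Each equitable partition of $\Gamma$ gives an equitable coarsening of $\Delta$, so these cannot be excluded.

**Theorem 7 (Unicity)** *Assume (A1) and (A2). W.h.p., every equitable partition of $G$ is discrete or is a coarsening of $\Delta$.*

The competing partition may have any number of blocks, of any sizes. Thus the data define $K$: it is the largest number of blocks in an equitable partition that is not discrete.

## 5 Finding the clusters and the value of $K$

We would like to keep the piecewise constant eigenvectors and discard the others. The difficulty is that the two kinds may share an eigenvalue. For $\lambda\in\mathbb R$ let

$$N_\lambda=\{v\in\mathcal P^\perp: Sv=\lambda v\}.$$

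We bound its dimension by a *random switching*. Choose a uniform ordered pair $a\sim b$ and independent uniform points $i,i'\in C_a$. Let $j=\nu_b(i)$ and $j'=\nu_b(i')$, and replace the edges $ij,i'j'$ by $ij',i'j$.

**Lemma 8** *There is $\beta=\beta(d,\gamma)>0$ such that w.h.p. the following holds. Let $F:V\to\mathbb R^2$ be such that every nontrivial linear combination of its two coordinates is $\beta$-diffuse. Then $F(i)-F(i')$ and $F(j)-F(j')$ are linearly independent with probability at least $\beta$ over the switching.*

**Theorem 9 (Few accidental eigenvectors)** *Under (A1) and (A2), $\ \sup_{\lambda\in\mathbb R}\Pr[\dim N_\lambda\ge3]\to0$.*

Two unwanted dimensions can be removed by guessing two pairs of points, each within a cluster. Theorem 9 is too weak for a union bound over all $K$ eigenvalues of $\Gamma$, but it handles most of them, and theorem 6 supplies the rest.

**The algorithm** The *level partition* of a space $W$ groups $i$ with $j$ when $u_i=u_j$ for all $u\in W$. All computations are over $\mathbb Q$.

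1. Factor the characteristic polynomial of $S$.
2. For each irreducible factor $f$ and each $(i_1,i_2,i_3,i_4)\in V^4$, compute
$$W=\{u:\ f(S)u=0,\ (S^ku)_{i_1}=(S^ku)_{i_2},\ (S^ku)_{i_3}=(S^ku)_{i_4}\ \text{ for }0\le k<n\}.$$
Find the coarsest equitable refinement of the level partition of $W$. Keep it unless it is discrete.
3. Let $\Delta_1$ be the common refinement of the partitions kept.
4. Let $U$ be the space of vectors $u$ such that $S^ku$ is constant on each block of minimum size in $\Delta_1$, for $0\le k<n$. Output the level partition of $U$.

**Theorem 10 (Recovery)** *The algorithm is deterministic, takes only $S$ as input, and runs in time polynomial in $n$. Under (A1) and (A2), w.h.p. it outputs $\Delta$, and hence finds $K$ and $\Gamma$.*

The theorem holds along every admissible sequence with $m\to\infty$. Therefore, for each $\eta>0$ there is $m_0=m_0(d,\gamma,\eta)$ such that the success probability is at least $1-\eta$ for all $m\ge m_0$ and all $\Gamma$ satisfying (A1) and (A2b). This allows $K=n/m_0$ clusters.

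Without (A2b), the bound in (A2a) is necessary, whatever the running time.

**Theorem 11 (Sharpness)** *For each $d\ge3$ there are $\gamma>0$ and arbitrarily large base graphs satisfying (A1) with the following property. If $m\ge2$ and $K/m^{d-2}\to\infty$, then every estimator outputs $\Delta$ with probability tending to 0.*

## 6 Discussion

The Multicut Lemma of [20] identifies a perfect clustering when its eigenvalues are the $K$ largest. For random lifts satisfying (A1) and (A2), the position of these eigenvalues within the spectrum plays no role. The shape of the eigenvectors determines both the clusters and their number.

The results have clear limits. The base must be a simple regular graph with a two-sided gap, so bipartite bases and the two-block model of [6, 8] are not covered. The constant $m_0$ and the exponent of the running time are large. The algorithm tests exact equalities and we claim no tolerance to noise, so there is no conflict with the hardness conjectures of [5, 16]. We do not know whether all but $o(n)$ points can be classified efficiently for every expander base when (A2) fails.

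## A Proofs of lemmas 1, 2 and 3

**Proof of lemma 1** Rename the labels separately in each cluster so that they lie in $\{0,\dots,q-1\}$ and 0 is the most frequent. This changes neither $\Phi$ nor the $t_a$. Fix $X$ and the numbers $t_a$, and let $\Lambda=\sum_{a\in X}\log(2+t_a)$.

The *type* of $\alpha$ records how many points of each cluster see each pattern $(x,(y_b))$. It determines $\Phi$. At most $t_a+\sum_{b\sim a}t_b$ points of $C_a$ see a nonzero pattern, so there are $e^{O_q(\Lambda)}$ types.

For a given type, patterns can be assigned to points in at most $\exp\big(m\sum_aH_a(x,(y_b))\big)$ ways. Fix an assignment and an edge $ab$ of $\Gamma$. Let $N_{xy}$ be the required number of edges from label $x$ in $C_a$ to label $y$ in $C_b$. The matching agrees with the assignment with probability $\prod N_{xy}!/m!$, or 0 if the counts on its two sides disagree.

The function $N!/(N/e)^N$ is increasing and at most $(1+N)^2$. Use monotonicity to compare $N_{00}$ with $m$, and use $N_{xy}\le t_a+t_b$ for the other terms. This bounds the probability by

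$$e^{-mH_a(x,y_b)}(1+t_a+t_b)^{2q^2}.$$

The matchings are independent, so the expected number of labelings of the given type is at most $e^{\Phi+O_q(\Lambda)}$.

Sum over the types that violate the lemma, and then over the $t_a$. For $A_q$ large, the probability of a violation with a given $X$ is at most $e^{-\kappa(X)\ell}(2d^4)^{-|X|}$. There are at most $Kd^{4s}$ sets of size $s$ with one component, since each is traced by a walk of at most $2s$ steps with at most $d^2$ choices per step. Summing over $X$ gives at most

$$\sum_{\kappa\ge1}(Ke^{-\ell})^\kappa=\sum_{\kappa\ge1}(\log m)^{-\kappa}\to0.$$

Q.E.D.

**Proof of lemma 2** Assume the conclusion of lemma 1 for $q=4$. Let $T\subset V$ have density $\rho=|T|/n\in(0,1/2]$. Let $M$ count the *mixed* points, those with neighbors both in and out of $T$. We claim that $M\ge\sigma|T|$ for a small constant $\sigma>0$. Suppose not.

Let $\rho_a$ be the density of $T$ in $C_a$. For $b,b'\sim a$, the number $m|\rho_b-\rho_{b'}|$ is at most the number of mixed points in $C_a$. By (A1), at least $\gamma d^2|Y|(K-|Y|)/K$ two-step walks in $\Gamma$ go from any set $Y$ to its complement. Integrating over the level sets of $(\rho_a)$ gives

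$$m\sum_a|\rho_a-\rho|=O(M)=O(\sigma\rho n).$$

For small $\sigma$, at least half of the clusters therefore have $\rho/2\le\rho_a\le3\rho/2$. In particular $s=\rho m\ge2/3$.

Let $T'$ be the set of points with all neighbors in $T$, so that $|T'|\le|T|$. Let $\alpha=(1_T,1_{T'})$, and write $h$ for the binary entropy. Then

$$\mathcal H(\alpha)\ge \tfrac n2h(\rho/2)\ge \tfrac n4h(\rho),\qquad nh(\rho)\ge Ks\log(m/s).$$

With $X=\{1,\dots,K\}$, the error in lemma 1 is $O(\ell+K\log(2+2s))$. This is $o(nh(\rho))$, uniformly for $2/3\le s\le m/2$. Subadditivity of entropy gives

$$2\Phi(\alpha)\le m\sum_a\sum_{b\sim a}H_a(y_b\mid x)-(d-2)\mathcal H(\alpha).$$

Hence $m\sum_a\sum_bH_a(y_b\mid x)\ge nh(\rho)/5$ for large $m$.

On the other hand, $1_T(j)=1_{T'}(i)$ for all but $dM$ of the $dn$ ordered adjacent pairs $(i,j)$. So $y_b$ is obtained from $x$ by exchanging the coordinates and correcting two error bits, each of overall frequency at most $\sigma\rho$. By concavity, the same sum is at most $2dn\,h(\sigma\rho)$. Since $h(\sigma\rho)/h(\rho)\to0$ as $\sigma\to0$, uniformly for $\rho\le1/2$, this is a contradiction.

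A set and its complement have the same mixed points. So $M\ge\sigma\min(|T|,n-|T|)$ for every $T$. Integrating over the level sets of $f$ gives

$$\sum_i\operatorname{osc}_if\ge\sigma\sum_i|f(i)-\operatorname{median}f|\ge\frac\sigma2\sum_i|f(i)-\bar f|.$$

Q.E.D.

**Proof of lemma 3** Fix the advice. Mark each port as outside $E_1$, as the predicting port of an edge of $E_1$, or as the other port of such an edge. There are at most $3^{dn}$ markings.

Condition on the edges at ports of the first kind, which must be matched among themselves. The lists are now determined. Over an edge of $\Gamma$ that carries $k$ edges of $E_1$, the rest of the matching is uniform among $k!$ bijections. At most $(\delta m)^k$ of them agree with the marking and the lists, and $(\delta m)^k/k!\le\delta^ke^m$.

Multiplying over the $dK/2$ edges of $\Gamma$, the total probability is at most $e^{Bn}3^{dn}\delta^{n/10}e^{dn/2}$. This is at most $e^{-n}$ for small $\delta$. Q.E.D.

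## B Proofs of lemmas 4, 5 and theorem 6 (Dichotomy)

**Proof of lemma 4** Write $\mathcal H=\mathcal H(\alpha)$, $t_a=t_a(\alpha)$ and $t=\sum_at_a>0$. Suppose that $\alpha$ is not $\delta$-diffuse.

*Step 1: neighboring labels are nearly independent.* Define

$$\epsilon_a=H_a\Big(\sum_by_b\,\Big|\,x\Big),\qquad 
Q_{ab}=H_a(x)+\sum_{c\ne b}H_a(y_c)-H_a\big(x,(y_c)_{c\ne b}\big),$$

where $b,c$ range over the neighbors of $a$. The growth hypothesis says that $m\sum_a\epsilon_a\le\epsilon\mathcal H$. Also,

$$H_a\big(y_b\mid x,(y_c)_{c\neq b}\big)\le\epsilon_a. \tag{3}$$

Thus $H_a(x,(y_c))\le H_a(x)+\sum_{c\ne b}H_a(y_c)-Q_{ab}+\epsilon_a$. Average over $b$ and substitute in $\Phi$. Since $\Gamma$ is regular, the entropies of single labels cancel, leaving

$$\Phi(\alpha)\le m\sum_a\Big[\epsilon_a-\frac1d\sum_bQ_{ab}+\frac12\sum_bI_a(x;y_b)\Big].$$

Subadditivity given $x$ shows that $Q_{ab}\ge\sum_{c\ne b}I_a(x;y_c)$. Hence $\sum_bI_a(x;y_b)\le\frac1{d-1}\sum_bQ_{ab}$. For $d\ge3$ we have $\frac1d-\frac1{2(d-1)}\ge\frac1{4d}$. So the numbers $\eta_a=\epsilon_a+\sum_bQ_{ab}$ satisfy

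$$m\sum_a\eta_a\le 9d\,\epsilon\mathcal H. \tag{4}$$

*Step 2: $\mathcal H$ is at most a constant times $t$.* Let $\iota(i)=\log(m/|\text{cell of }i|)$, so that $\sum_i\iota(i)=\mathcal H$. For $i\in C_a$, let $J(i)$ be minus the logarithm of the frequency in $C_a$ of the pattern $(x,(y_c))$ seen at $i$. Define $J_b(i)$ in the same way with $y_b$ omitted. Then $J-J_b\ge0$, and its mean on $C_a$ is at most $\epsilon_a$ by (3). Put

$$R_b(i)=\iota(i)+\sum_{c\ne b}\iota(\nu_c(i))-J_b(i).$$

This is $\log(\pi/\pi')$, where $\pi$ is the law of $(x,(y_c)_{c\ne b})$ and $\pi'$ is the product of its marginals. Its mean on $C_a$ is $Q_{ab}$. The mean of its negative part is

$$\sum_{\pi<\pi'}\pi\log(\pi'/\pi)\le\sum(\pi'-\pi)_+\le\frac1m\Big(t_a+\sum_{c\sim a}t_c\Big).$$

The last inequality holds because, under either law, the right side bounds the probability that some label is not the most frequent one in its cluster.

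The quantity $\iota(\nu_b(i))+R_b(i)-(J(i)-J_b(i))$ does not depend on $b$. Therefore $\operatorname{osc}_i\iota\le\sum_b\big(|R_b(i)|+J(i)-J_b(i)\big)$. By (2) and (4),

$$\sum_i|\iota(i)-\mathcal H/n|=O(\epsilon\mathcal H+t). \tag{5}$$

Suppose first that $t\ge n/4$. More than $\delta n$ points have $\iota\le\log(1/\delta)$, so (5) gives $\delta\mathcal H\le4t\delta\log(1/\delta)+O(\epsilon\mathcal H+t)$.

Suppose next that $t<n/4$. At least half of the clusters have $t_a/m\le2t/n<1/2$. Their largest cells contain at least $n/4$ points, each with $\iota\le4t/n$. Then (5) gives $\mathcal H/4\le t+O(\epsilon\mathcal H+t)$.

In both cases, for all small $\epsilon$, we get $\mathcal H\le A_\delta t$, where $A_\delta\ge1$ depends only on $d,\gamma,\delta$.

*Step 3: nonconstant labels force flat distributions.* Let $\rho_0=e^{-2A_\delta}$ and $Y=\{a:t_a\ge\rho_0m\}$. Since $\sum_at_a\log(m/t_a)\le\mathcal H\le A_\delta t$, the clusters outside $Y$ contribute at most half of $t$. Hence $m|Y|\ge t/2$.

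Choose $\eta_0>0$ with $2\sqrt{2\eta_0}/\rho_0\le p^{-2}$. Call $a$ *good* if $\eta_a\le\eta_0$, and *bad* otherwise. By (4), there are at most $\epsilon'|Y|$ bad vertices, where $\epsilon'=18dA_\delta\epsilon/\eta_0$. Call $b$ *flat* if every label has frequency at most $2/p$ in $C_b$. Flat vertices lie in $Y$.

We claim that if a good $a$ has a neighbor $b\in Y$, then all neighbors of $a$ are flat. Let $c\ne b$ be a neighbor of $a$, and let $c'$ be a third one. Put $z=y_b+y_c$, and let $Z$ consist of $x$ and the neighboring labels other than $y_b,y_c$. Then

$$I_a(y_b;y_c)\le Q_{ac'}\le\eta_0,\qquad I_a(y_b;z)\le I_a(y_b;Z)+H_a(z\mid Z)\le Q_{ac}+\epsilon_a\le\eta_0 .$$

Let $\mu$ be the law of $y_c$. Apply Pinsker's inequality to both bounds. On average over $y_b$, the translate of $\mu$ by $y_b$ is then within total variation $\sqrt{2\eta_0}$ of the law of $z$.

Two independent copies of $y_b$ differ with probability at least $\rho_0$. So translation by some $w\ne0$ moves $\mu$ by at most $2\sqrt{2\eta_0}/\rho_0\le p^{-2}$ in total variation. For any label $r$, the $p$ distinct labels $r,r+w,\dots,r+(p-1)w$ each have mass at least $\mu(r)-1/p$. Thus $\mu(r)\le2/p$, and $c$ is flat. In particular $c\in Y$, and exchanging $b$ with $c$ shows that $b$ is flat too. This proves the claim.

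Apply (2) to the indicator of $\bigcup_{a\in Y}C_a$. By the claim, its oscillation vanishes on good clusters. So $2|Y|(K-|Y|)/K\le A\epsilon'|Y|$, which gives $K-|Y|\le A\epsilon'K/2$. A vertex of $Y$ that is not flat has only bad neighbors, so there are at most $\epsilon'K$ such vertices.

For small $\epsilon$, all but $\delta K$ clusters are therefore flat. As $2/p<\delta$, the labeling $\alpha$ is $\delta$-diffuse, a contradiction. Q.E.D.

**Proof of lemma 5** Suppose first that (A2b) holds and $K\ge\sqrt m$. Suppose some $a\notin X_0$ has exactly one neighbor $b\in X_0$. By the definition of components, all vectors of $U$ are constant on $C_a$ and on $C_c$ for every other neighbor $c$ of $a$. For $u\in U$, the vector $Su$ is also constant on $C_a$, which forces $u$ to be constant on $C_b$. This contradicts $b\in X_0$.

So $X_0$ is a fort of $\Gamma$, and the sum in the lemma is at least $|X_0|\ge(\log K)^2$. Since $\ell\le3\log K$ and $K\to\infty$, this suffices.

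In all other cases $K=o(m^{d-2})$. Fix a constant $L'$. Choose a largest cell of $U$ in each cluster and call it the *main* cell. Let $T$ be the set of points outside the main cells in the clusters of $X_0$, and suppose $|T|<L'$.

We show that $T$ is a fort of $G$. Suppose $i\in C_a\setminus T$ has exactly one neighbor $j=\nu_b(i)$ in $T$. Then $i$ and its other neighbors lie in main cells, because their clusters are within distance 2 of $b$. Since $m>L'$, some $i'\in C_a$ lies in a main cell together with all its neighbors. For $u\in U$ we have $(Su)_i=(Su)_{i'}$, and hence $u_j=u_{\nu_b(i')}$. So $j$ is in a main cell, a contradiction.

Take a connected component of the subgraph formed by the edges meeting $T$. Its part of $T$ is again a fort, and has at least two points because $G$ is simple. By (1), the component has $v\le(d+1)L'$ vertices and at least $v+d-2$ edges.

There are $O_{L'}(Km^v)$ possible connected subgraphs on $v$ points. Each one with this many edges is present with probability $O_{L'}(m^{-(v+d-2)})$. The expected number present is $O_{L'}(Km^{2-d})=o(1)$.

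So w.h.p. $|T|\ge L'$ for all $U$ and $X_0$. As $g$ is increasing on $[0,m]$, the sum in the lemma is at least $L'\log(em/L')$. Since $\ell\le d\log m$, it suffices to take $L'\ge2dL$. Q.E.D.

**Proof of theorem 6** We may assume $\delta<1/2$. Take $p$ and $\epsilon$ as in lemma 4. Choose $k_0$ with $(1+\epsilon)^{k_0}>k_0+1$, and put $q=p^{k_0}$ and $L=24A_q/\epsilon$. Assume the conclusions of lemmas 1, 2 and 5.

*Spaces over $\mathbb F_p$.* Let $U\subseteq\mathbb F_p^V$ be invariant and not piecewise constant. Put $\tau_a=t_a(U)$, $X=\{a:\tau_a>0\}$ and $\Omega=\sum_{a\in X}g(\tau_a)>0$.

Let $u$ be uniform in $U$. At least $m\tau_a$ ordered pairs in $C_a$ lie in different cells of $U$, and $u$ separates each with probability at least $1/2$. It separates at most $2m\,t_a(u)$ such pairs. Hence $\mathbb E\,t_a(u)\ge\tau_a/4$.

Apart from the largest one, the cells of $u$ in $C_a$ have size at most $\min(m/2,\tau_a)$. Each point in them contributes at least $\frac13\log(em/\tau_a)$ to $\mathcal H(u)$. Thus $\mathbb E\,\mathcal H(u)\ge\Omega/12$.

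Now fix $u\in U$ with maximal $\mathcal H(u)$, and let $\alpha_k=(u,Su,\dots,S^ku)$. By subadditivity and maximality,

$$\Omega/12\le\mathcal H(u)\le\mathcal H(\alpha_k)\le(k+1)\mathcal H(u).$$

So some $k<k_0$ has $\mathcal H(\alpha_{k+1})\le(1+\epsilon)\mathcal H(\alpha_k)$. The labelings $\alpha_{k+1}$ and $(\alpha_k,S\alpha_k)$ have the same cells.

By lemma 5, $\kappa(X)\ell\le\Omega/L$. Also $t_a(\alpha_k)\le\tau_a$, and $\log(2+\tau)=o(g(\tau))$ uniformly for $1\le\tau\le m$. Lemma 1 therefore gives

$$\Phi(\alpha_k)\ge-A_q\big(1/L+o(1)\big)\Omega\ge-\epsilon\mathcal H(\alpha_k).$$

By lemma 4, $\alpha_k$ is $\delta$-diffuse. The cells of $U$ refine those of $\alpha_k$, so $U$ is $\delta$-diffuse.

*Real spaces.* Let $U\subseteq\mathbb R^V$ be invariant and not contained in $\mathcal P$. Consider the linear system in $u$ which says that $S^ku$ is constant on each cell of $U$, for $0\le k<n$. It has integer coefficients. By the Cayley–Hamilton theorem, its solution space over any field is invariant.

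The real solutions include $U+\mathcal P$, so they have dimension greater than $K$. Rank cannot increase modulo $p$. Hence the solution space over $\mathbb F_p$ also has dimension greater than $K$, and is $\delta$-diffuse by the first part. Each cell of $U$ lies in one of its cells, so $U$ is $\delta$-diffuse. Q.E.D.

## C Proof of theorem 7 (Unicity)

Assume (2), which implies that $G$ is connected. Assume also the conclusion of theorem 6 for a small $\delta$. Let $\Delta'$ be an equitable partition with $K'$ blocks that is neither discrete nor a coarsening of $\Delta$. We show that a fixed decoder $\delta$-predicts $G$.

The space $U'$ of vectors constant on the blocks of $\Delta'$ is invariant and not contained in $\mathcal P$. So it is $\delta$-diffuse. Its cells are the nonempty sets $Q\cap C_a$ with $Q\in\Delta'$.

The orthogonal complement of $U'$ is also invariant. It contains the difference of two coordinate vectors, so it too is $\delta$-diffuse. It vanishes on the singleton blocks, so those within a given cluster all lie in one of its cells. Hence there are at most $2\delta n$ singleton blocks, and $K'\le n/2+\delta n$.

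Join two distinct blocks when an edge of $G$ runs between them. By equitability, every point of a block has a neighbor in each adjacent block. The graph of blocks is connected and has maximum degree at most $d$. Choose a spanning tree of it, rooted at a block $Q_0$.

Form a set $E_0$ of edges as follows. For each point outside $Q_0$, take one *parent edge* into the parent of its block. For each pair of adjacent blocks not joined in the tree, take one edge between them. Then $|E_0|\le(n-1)+(dK'/2-K'+1)$. So the number of edges outside $E_0$ is at least

$$(d/2-1)(n-K')\ge n/4-\delta n/2.$$

Let $E_1$ consist of those that have an endpoint in a cell of $U'$ of size at most $\delta m$. This excludes at most $d\delta n$ edges, so $|E_1|\ge n/10$.

The decoder receives $E(G)\setminus E_1\supseteq E_0$, with the following advice:

- the set $Q_0$;
- for each point outside $Q_0$, the port of its parent edge, and the index of its block among the at most $d$ children of the parent block;
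- for each port, the index of the block it leads to, among the at most $d+1$ blocks equal or adjacent to its own, ordered by their smallest points.

The first two items let the decoder rebuild $\Delta'$ from the root down. The edges it receives then show which blocks are adjacent. For a port $(i,b)$ leading to block $Q$, it lists $Q\cap C_b$. This $\delta$-predicts $G$.

There are at most $2^nd^{2n}(d+1)^{dn}$ advice strings, independently of $\delta$. For small $\delta$, lemma 3 shows that such a $\Delta'$ exists with probability $o(1)$. Q.E.D.

## D Proofs of lemma 8 and theorem 9

**Proof of lemma 8** Assume (2), and let $F$ be a counterexample. We first show that $F$ changes by a homothety along most edges, and then use this to predict $G$. Note that a $\beta$-diffuse vector takes equal values at $i,i'$ with probability at most $2\beta$. The same holds for $j,j'$.

*Step 1: few clusters concentrate on a line.* Let $\sigma_a$ be the law of the subspace spanned by $F(i)-F(i')$, for independent uniform $i,i'\in C_a$. Let $\bar\sigma$ be the average of the $\sigma_a$.

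In a random switching, $F(i)-F(i')$ and $F(j)-F(j')$ span the same line except with probability $5\beta$. So $\|\sigma_a-\sigma_b\|_1$ has average $O(\beta)$ over $a\sim b$. Apply (2) to each coordinate of $\sigma_a$, viewed as a piecewise constant function, and sum. It follows that $\|\sigma_a-\bar\sigma\|_1$ has average $O(\beta)$.

For every line $\xi$ through the origin, $\bar\sigma$ gives mass at most $2\beta$ to the subspaces $0$ and $\xi$ together. This is because the combination of coordinates that vanishes on $\xi$ is $\beta$-diffuse. Let $\theta_a$ be the largest fraction of $C_a$ that $F$ maps into one affine line. Then $\theta_a^2\le2\beta+\|\sigma_a-\bar\sigma\|_1$, so $\theta_a$ has average $O(\sqrt\beta)$.

*Step 2: homotheties.* Draw a third independent point $i''\in C_a$, and let $j''=\nu_b(i'')$. Except with probability $O(\sqrt\beta)$, two things hold. The triangle $F(i),F(i'),F(i'')$ is nondegenerate, and each side of the triangle $F(j),F(j'),F(j'')$ is a multiple of the corresponding side of the first.

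The three multipliers must then be equal. So $F(j'')=sF(i'')+w$, where $s\in\mathbb R$ and $w\in\mathbb R^2$ depend only on $a,b,i,i'$. For each $(a,b)$ fix the best pair $i,i'$, and let $v$ be the first coordinate of $F$. For small $\beta$ we obtain real numbers $s_{ab},w_{ab}$ such that

$$v_j-s_{ab}v_i-w_{ab}=0\qquad(i\in C_a,\ j\in C_b,\ a<b) \tag{6}$$

holds for at least $dn/2-0.1n\ge1.4n$ edges $ij$.

*Step 3: prediction.* Regard (6) as quadratic equations in the $n+dK\le1.1n$ complex unknowns $v,s,w$. Start with $Z=\mathbb C^{n+dK}$, and go through the edges that satisfy (6) in lexicographic order. If the equation of an edge does not vanish identically on $Z$, call the edge a *pivot*. In that case, intersect $Z$ with the equation, and replace $Z$ by an irreducible component that contains the actual point $(v,s,w)$.

Each pivot lowers $\dim Z$, so there are at most $1.1n$ pivots. The equations of the other edges, at least $0.3n$ of them, vanish on the final $Z$.

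We use Bézout's inequality [13, Theorem I.7.7]: when an irreducible variety is cut by a quadric not containing it, the degrees of the components sum to at most twice its degree. It follows that a given set of pivots allows at most $2^{1.1n}$ final varieties.

Let $E_1$ be the set of non-pivot edges satisfying (6) whose endpoint $j$ lies in a cell of $v$ of size at most $\beta m$. Then $|E_1|\ge0.3n-d\beta n\ge n/10$. The advice marks the ports of the pivots and names the final $Z$, so it has at most $2^{(d+2)n}$ values.

For a port $(i,b)$ with $i\in C_a$ and $a<b$, the decoder lists all $j\in C_b$ for which (6) vanishes on $Z$. Since $Z$ contains the actual point, this list lies within one cell of $v$. Hence the decoder $\beta$-predicts $G$. For small $\beta$, lemma 3 shows that this has probability $o(1)$. Q.E.D.

**Proof of theorem 9** Let $G'$ be the switched graph. Let $N,N'$ be the spaces $N_\lambda$ of $G,G'$, with dimensions $D,D'$. For fixed $a,b,i,i'$, switching is an involution on the set of lifts. So $(D,D')$ and $(D',D)$ have the same law.

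With $e_i$ the coordinate vectors, put $z=e_i-e_{i'}$ and $w=e_j-e_{j'}$. The adjacency matrix of $G'$ is $S-zw^T-wz^T$. Let $\psi(u)=(z^Tu,w^Tu)$ and $r=\dim\psi(N)$. Then $N\cap\ker\psi=N'\cap\ker\psi$, and this space has dimension $D-r$. For $v\in N$ and $u\in N'$,

$$0=v^T(S-\lambda I)u=(z^Tv)(w^Tu)+(w^Tv)(z^Tu).$$

Hence $\dim\psi(N')\le2-r$, and

$$D-r\le D'\le D+2-2r. \tag{7}$$

Fix $0<\delta\le\beta$. Let $\mathcal G$ be the event that $G$ satisfies the conclusions of theorem 6 and lemma 8. It does not depend on $\lambda$. On $\mathcal G$, all nonzero vectors of $N$ are $\delta$-diffuse. So, for $G\in\mathcal G$:

- if $D\ge1$, then $r=0$ with probability at most $2\delta$;
- if $D\ge2$, then $r=2$ with probability at least $\beta$.

Using (7) twice,

$$\begin{aligned}
\beta\Pr[D\ge3,\mathcal G]&\le\Pr[D\ge3,\ r=2]\le\Pr[1\le D'<D]\\
&=\Pr[1\le D<D']\le\Pr[D\ge1,\ r=0]\le2\delta+\Pr[\mathcal G^c].
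\end{aligned}$$

Since $\Pr[\mathcal G^c]\to0$ and $\delta$ is arbitrary, the theorem follows. Q.E.D.

## E Proofs of theorems 10 (Recovery) and 11 (Sharpness)

**Proof of theorem 10** Rational polynomials can be factored in polynomial time [17]. The rest of the algorithm consists of $O(n^5)$ color refinements and linear systems, all of polynomial bit size.

Call an eigenvalue $\lambda$ of $\Gamma$ *clean* if $\dim N_\lambda\le2$. By theorem 9 and Markov's inequality, w.h.p. at least $3K/4$ eigenvalues of $\Gamma$, counted with multiplicity, are clean. Assume this, together with the conclusions of theorem 7 and of theorem 6 for $\delta=1/4$. By theorem 7, every partition kept is a coarsening of $\Delta$. So $\Delta_1$ is one too.

Let $\lambda$ be clean, with minimal polynomial $f$. Every nonzero vector of $N_\lambda$ is nonconstant on some cluster. So there are two pairs $(i_1,i_2)$ and $(i_3,i_4)$, each within a cluster, such that only the zero vector of $N_\lambda$ has equal values on both pairs. Consider the corresponding $W$ in step 2.

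The spaces $\mathcal P$ and $\mathcal P^\perp$ are rational and invariant, and $\mathcal P$ satisfies the conditions on the pairs. Hence

$$W=(\mathcal P\cap\ker f(S))\oplus(W\cap\mathcal P^\perp).$$

The second summand is invariant. If it were nonzero, the characteristic polynomial of $S$ on it would be a positive power of $f$. Its real span would then contain a nonzero vector of $N_\lambda$, contrary to the choice of the pairs. So $W=\mathcal P\cap\ker f(S)$.

The equitable partition $\Delta$ refines the level partition of $W$, so it also refines the partition computed in step 2. That partition is therefore kept. Consequently, all piecewise constant eigenvectors with clean eigenvalues are constant on the blocks of $\Delta_1$.

It follows that $\Delta_1$ has at least $3K/4$ blocks, and so at least $K/2$ of them are single clusters. These are exactly its blocks of minimum size. The space $U$ in step 4 is invariant and contains $\mathcal P$. Its vectors are constant on at least half of the clusters, so it is not $1/4$-diffuse. By theorem 6 its real span is $\mathcal P$, and the output is $\Delta$. Q.E.D.

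**Proof of theorem 11** Take large simple $d(d-2)$-regular graphs $\Gamma_0$ with a uniform two-sided spectral gap [12]. Replace each vertex by a *gadget*, the complete bipartite graph with sides of sizes 2 and $d$. Attach $d-2$ of the old edges to each vertex of the larger side. The result $\Gamma$ is simple and $d$-regular.

To check (A1), take $f:\{1,\dots,K\}\to\mathbb R$ and $\sigma=\pm1$, and let $\mathcal E=\sum_{ab\in E(\Gamma)}(f_a-\sigma f_b)^2$. Define $f_0$ on $\Gamma_0$ by evaluating $f$ at one vertex of the larger side of each gadget. Up to total squared error $O(\mathcal E)$, $f$ equals $f_0$ on the larger sides and $\sigma f_0$ on the smaller sides. So the corresponding sum for $f_0$ on $\Gamma_0$ is $O(\mathcal E)$.

By the gap of $\Gamma_0$, the function $f_0$ is within squared distance $O(\mathcal E)$ of a constant if $\sigma=1$, and of zero if $\sigma=-1$. The same then holds for $f$, which is (A1) for some $\gamma>0$.

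Let $a,a'$ be the smaller side of a gadget. Call $i\in C_a$ and $i'\in C_{a'}$ *twins* if they have the same neighbors. A given pair are twins with probability $m^{-d}$. Two distinct pairs of twins must be disjoint, and two given disjoint pairs both occur with probability $(m(m-1))^{-d}$. By the Bonferroni inequality, a gadget has twins with probability at least

$$m^{2-d}-\tfrac12\big(m(m-1)\big)^{2-d}\ge\tfrac12m^{2-d}.$$

The $K/(d+2)$ gadgets are independent. So the number $M$ of gadgets with twins tends to infinity in probability.

Exchanging two twins is an automorphism of $G$. One such exchange for each of these gadgets generates $2^M$ automorphisms, which carry $\Delta$ to $2^M$ distinct partitions. Composing the random order of the points with any of them changes neither its distribution nor the observed graph. So any estimator succeeds with probability at most $\mathbb E\,2^{-M}\to0$. Q.E.D.
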